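# A SHARP WORST-CASE BOUND FOR PRECONDITIONERS BUILT FROM FUNCTIONS OF THREE OR MORE SEPARATE TERMS, WITH AN APPLICATION TO GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Splitting preconditioners replace a solve with $A=A_1+\dots+A_s$ by solves with its terms. We study all approximate inverses that are linear combinations of products of at most $L$ arbitrary functions of the individual terms. Their quality is measured by the ratio $\kappa$ of the largest to the smallest eigenvalue modulus of the preconditioned matrix. For two symmetric positive definite terms with spectra in $[1,\tau]$, the Peaceman–Rachford preconditioner gives $\kappa\le\sqrt\tau$. We prove that for $s\ge3$, and any $L$ and $\tau\ge2$, there are such terms for which every preconditioner of the class has $\kappa\ge c_s\tau/(L+1)^2$, even if all its parameters are optimized for the given matrices. Chebyshev polynomial preconditioning, which performs no solves, attains $1+\tau/(L+1)^2$, so the order is sharp. The lower bound extends to skew-symmetric terms and to generalized saddle point problems. When the (1,1)-block has two terms and the other blocks are also treated separately, we prove a worst-case lower bound of order $(\tau/(L+1)^2)^{3/5}$.*

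**Keywords:** Saddle point problem, preconditioner, shift-splitting, alternating direction method, lower bound.

**MSC2020:** 65F08, 65F10, 15A60.

## 1. Introduction

Our starting point is the generalized saddle point problem

$$\mathcal Au\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$ has a positive definite symmetric part $H$, the matrix $B\in\mathbb R^{m\times n}$ has rank $m$, and $C$ is symmetric positive semidefinite. Applications and solution methods are surveyed in [4].

Cao et al. [7] and Salkuyeh et al. [19] preconditioned systems of this form by shifting the diagonal blocks. Beik [2] placed these preconditioners in a general class of mixed splittings, tested the instance

$$\mathcal P^*_{MS}=\frac12\begin{pmatrix}\gamma H+A&B^T\\-B&\beta I+C\end{pmatrix},\qquad \gamma,\beta>0, \tag{2}$$

and proposed the study of further instances. Applying (2), however, requires a solve with a matrix of the same structure as $\mathcal A$. A classical way to obtain something cheaper is to write

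$$A=A_1+\dots+A_s \tag{3}$$

and to solve only with the terms. They may be, for example, the contributions of the coordinate directions, or of diffusion and convection.

For two terms this works well. If $A_1,A_2$ are symmetric positive definite (SPD) with spectra in $[1,\tau]$, the Peaceman–Rachford preconditioner [17]

$$(\alpha I+A_1)(\alpha I+A_2),\qquad \alpha=\sqrt\tau,$$

reduces the ratio of the extreme eigenvalue moduli from $\tau$ to at most $\sqrt\tau$. The terms need not commute [20, Chapter 7]. The Hermitian and skew-Hermitian splitting (HSS) of Bai et al. [1], applied to (1) by Benzi and Golub [3], rests on the same mechanism.

For three terms, the scheme of Douglas [9] corresponds to

$$\mathcal P_D=(\alpha I+A_1)(\alpha I+A_2)(\alpha I+A_3), \tag{4}$$

and its classical analysis assumes commutativity. Several obstructions are known. Hundsdorfer [11] found stability limitations of approximately factorized $\theta$-methods. Ryu [18] proved that no resolvent splitting for three monotone operators exists without enlarging the unknown. Malitsky and Tam [14] and Morin et al. [15] determined the necessary enlargement when each operator is evaluated once per step. These results do not say how good a preconditioner can be when the spectra are bounded, many solves are allowed, and the parameters are tuned to the matrices.

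This paper answers that question, in the worst case, for the following class. Suppose that each $A_j$ is SPD or skew-symmetric. We call an approximate inverse $G$ a *split preconditioner of depth $L$* if it is a linear combination of $I$ and of products

$$\varphi_1(A_{j_1})\varphi_2(A_{j_2})\cdots\varphi_k(A_{j_k}),\qquad k\le L. \tag{5}$$

The scalar functions $\varphi_i$ are arbitrary and the number of products is unlimited. All functions and coefficients may depend on the given matrices. The class contains multiparameter alternating direction cycles, exponential splittings, and fixed numbers of inner iterations with such methods.

Theorem 2.1 shows that, for $s\ge3$ SPD terms with spectra in $[1,\tau]$, the best eigenvalue ratio that can be guaranteed at depth $L$ has the order

$$1+\frac{\tau}{(L+1)^2}.$$

A polynomial in $A$ of degree $L$ already achieves this. Thus, with three terms, the solves gain at most a constant factor in the worst case. Corollary 2.1 and Proposition 2.1 give lower bounds for (1). We know of no earlier lower bound of this kind for the class (5).

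The class does not contain triangular splittings, incomplete factorizations, multigrid, or solves that involve two terms at once. Our bounds concern the spectrum of the preconditioned matrix and the stationary iteration. They are not iteration counts for Krylov subspace methods.

The main step of the proof is Lemma 2.2. It combines the standard linearization of noncommutative polynomials [8, 12] with a holomorphic similarity that turns a bound on a spectral radius into a bound on a norm. The latter idea comes from spectral interpolation and robust control [5, 16].

Section 2 contains the results and their proofs. Section 3 works out a small example for (4), and Section 4 gives conclusions.

**Notations:** $\|\cdot\|$ is the spectral norm, $\rho(X)=\limsup_k|\operatorname{tr}X^k|^{1/k}$ is the spectral radius, and $e_k$ is a coordinate vector. We put

$$\kappa(X)=\rho(X)\rho(X^{-1}),$$

with $\kappa(X)=\infty$ for singular $X$. This is a lower bound for the condition number of $X$ in every induced norm. Moreover,

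$$\rho(I-X)\le\varrho<1\quad\Longrightarrow\quad\kappa(X)\le\frac{1+\varrho}{1-\varrho}. \tag{6}$$

Throughout, $\tau\ge2$, $t=\tau-1$ and $\ell=L+1$. An *orthogonal triple* is a triple of complex orthogonal projection matrices of a common, arbitrary order.

## 2. Main results

We use two classical facts.

**(F1)** Let $h(z)=\sum_kc_ke^{i\nu_kz}$ be a finite sum with real frequencies $|\nu_k|\le\nu$, and let $|h|\le M$ on $\mathbb R$. Then $|h(z)|\le Me^{\nu|\operatorname{Im}z|}$ on $\mathbb C$, and $|h'|\le\nu M$ on $\mathbb R$ [6].

**(F2)** A matrix trigonometric polynomial that is Hermitian positive definite on a circle centered at $0$ equals $T(\lambda)^*T(\lambda)$ there, for a matrix polynomial $T$ that is nonsingular in the closed disc. This is the matrix Fejér–Riesz theorem [10].

**Remark 2.1.** *It suffices to construct complex examples. Indeed, the real matrix*

$$\mathfrak r(Z)=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}$$

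*becomes $Z\oplus\bar Z$ under a unitary change of basis independent of $Z$, and $\mathfrak r(Z^*)=\mathfrak r(Z)^T$. Hence $\mathfrak r$ preserves singular values. It maps Hermitian positive definite matrices to SPD ones, and skew-Hermitian matrices to skew-symmetric ones. A preconditioned matrix for the real data has a preconditioned matrix for the complex data, of the same depth, as a direct summand. Passing to a summand does not increase $\kappa$.*

Our examples have terms proportional to $I+tP_j$, with $P_j$ a projection. Every function of such a term is affine in $P_j$, so a split preconditioner is a polynomial in the projections. The first lemma allows us to pass from orthogonal to oblique projections.

**Lemma 2.1.** *Let $F$ be a polynomial of degree at most $\ell$ in three noncommuting variables, with $\rho(F(\Pi))\le\mu$ for every orthogonal triple $\Pi$. If $P_j=W_j\Pi_jW_j^{-1}$ for an orthogonal triple $\Pi$ and nonsingular matrices $W_j$, then*

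$$\rho(F(P))\le\mu\max_j\big(\|W_j\|\,\|W_j^{-1}\|\big)^{\ell}.$$

*Proof.* Write $W_j=O_je^{H_j}$ with $O_j$ unitary and $H_j$ Hermitian, and set

$$P_j(z)=O_je^{izH_j}\Pi_je^{-izH_j}O_j^*.$$

For real $z$ this is an orthogonal triple, and $P_j(-i)=P_j$. Let $N$ be the order of the matrices and let $\nu=\max_j\log(\|W_j\|\|W_j^{-1}\|)$. Any two eigenvalues of $H_j$ differ by at most $\nu$. Hence $\operatorname{tr}F(P(z))^k$ is an exponential sum with frequencies of modulus at most $k\ell\nu$, and it is bounded by $N\mu^k$ on $\mathbb R$. By (F1), $|\operatorname{tr}F(P)^k|\le N\mu^ke^{k\ell\nu}$. Take $k$th roots and let $k\to\infty$. □

For the next lemma, let $\mathbb V_0,\mathbb V_1$ be two copies of $\mathbb C^N$, and consider variable linear maps

$$\xi_1,\xi_2:\mathbb V_1\to\mathbb V_0,\qquad \eta_1,\eta_2:\mathbb V_0\to\mathbb V_1 .$$

A *path* is a composable word in these four letters. The empty words $1_0$ and $1_1$, which stand for the two identity maps, also count as paths. A *path polynomial* $\mathcal F$ is a finite linear combination of paths, with coefficients independent of $N$. It acts on $\mathbb V_0\oplus\mathbb V_1$. For $N=1$ it is a $2\times2$ matrix, and each monomial of its determinant has the same degree in $\xi$ as in $\eta$.

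**Lemma 2.2.** *Let $\mathcal F$ be a path polynomial such that $\rho(\mathcal F)\le1$ for all $N$ and all $\|\xi_a\|,\|\eta_b\|\le1$. Let $f_0,f_1$ be the coefficients of $1_0,1_1$. Let $\delta_{ab}$ be the coefficient of $\xi_a\eta_b$ in $\det\mathcal F$ for $N=1$. Then there is a $2\times2$ matrix $R$ of rank at most one such that*

$$|\delta_{ab}-R_{ab}|\le38\,(|f_0|+|f_1|),\qquad a,b\in\{1,2\}.$$

*Proof.* Taking $\xi=\eta=0$ shows that $|f_0|,|f_1|\le1$.

*Step 1: linearization.* Let $c_w$ be the coefficient of the path $w$ in $\mathcal F$. For each path $w$ of length at most $\deg\mathcal F$, introduce an unknown $u_w$ in the target space of $w$. To a nonempty path $w=xw'$, with leftmost letter $x$, attach the expression $u_w-xu_{w'}$. To the path $1_i$ attach

$$(\lambda-f_i)u_{1_i}-\sum c_{xw'}\,x\,u_{w'},$$

where the sum is over the nonempty paths $xw'$ with target $\mathbb V_i$. Group the unknowns and the expressions by target space. The coefficient matrix is then

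$$\begin{pmatrix}D_0(\lambda)\otimes I&-\sum_aX_a\otimes\xi_a\\-\sum_bX'_b\otimes\eta_b&D_1(\lambda)\otimes I\end{pmatrix},\qquad D_i(\lambda)=\operatorname{diag}(\lambda-f_i,1,\dots,1),$$

with constant matrices $X_a,X'_b$. Its principal submatrix for the nonempty paths, ordered by length, is unit triangular. The corresponding Schur complement is $\lambda I-\mathcal F$. Put $M_a=D_0^{-1}X_a$ and $M'_b=D_1^{-1}X'_b$. For $\lambda\ne f_0,f_1$ we obtain

$$\det(\lambda I-\mathcal F)=(\lambda-f_0)^N(\lambda-f_1)^N\det\Big(I-\sum_{a,b}M_aM'_b\otimes\xi_a\eta_b\Big). \tag{7}$$

The matrices $U_a=(\lambda-f_0)M_a$ and $U'_b=(\lambda-f_1)M'_b$ are polynomials in $\lambda$. Both $U_a(f_0)$ and $U'_b(f_1)$ vanish outside their first rows.

Let $\delta_{ab}(\lambda)$ be the coefficient of $\xi_a\eta_b$ in $\det(\lambda I-\mathcal F)$ for $N=1$, so that $\delta_{ab}(0)=\delta_{ab}$. By (7),

$$\delta_{ab}(\lambda)=-\operatorname{tr}\big(U_a(\lambda)U'_b(\lambda)\big). \tag{8}$$

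*Step 2: products on the circle $|\lambda|=2$.* Fix such a $\lambda$ and indices $a_1,b_1,\dots,a_N,b_N$. For $|z|\le1$, with $k+1$ read modulo $N$, take

$$\xi_a=\sum_{k:\,a_k=a}e_ke_k^T,\qquad \eta_b=z\sum_{k:\,b_k=b}e_ke_{k+1}^T .$$

These are contractions, so (7) is nonzero. Its last factor equals

$$\det\big(I-z^NM_{a_1}M'_{b_1}\cdots M_{a_N}M'_{b_N}\big).$$

Therefore every product $M_{a_1}M'_{b_1}\cdots M_{a_N}M'_{b_N}$ has spectral radius less than one.

*Step 3: a holomorphic similarity.* Let $\hat M_1,\dots,\hat M_4$ be the four matrices

$$\begin{pmatrix}0&M_a\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\M'_b&0\end{pmatrix},$$

and let $q$ be their order. Consider the linear map $\Phi(Q)=\sum_j\hat M_j^*Q\hat M_j$ on $\mathbb C^{q\times q}$. We have

$$\operatorname{tr}\Phi^k=\sum_{j_1,\dots,j_k}\big|\operatorname{tr}(\hat M_{j_1}\cdots\hat M_{j_k})\big|^2\le2^{k+1}q^2 .$$

Indeed, only alternating products of even length contribute, and Step 2 bounds each of their traces by $q$. Thus $\rho(\Phi)\le2$.

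It follows that

$$Q(\lambda)=\sum_{k\ge0}4^{-k}\Phi^k(I)=(\mathrm{id}-\Phi/4)^{-1}(I)$$

is positive definite and continuous on $|\lambda|=2$. It is block diagonal, say $Q=Q_0\oplus Q_1$. From $4Q=4I+\Phi(Q)$ we get

$$M_a^*Q_0M_a\prec4Q_1,\qquad (M'_b)^*Q_1M'_b\prec4Q_0. \tag{9}$$

These inequalities are strict and the circle is compact. We may therefore replace $Q_0,Q_1$ by close positive definite trigonometric polynomials and retain (9). By (F2), $Q_i=T_i^*T_i$, where $T_i$ is a polynomial that is nonsingular for $|\lambda|\le2$.

The functions

$$\tilde U_a=T_0U_aT_1^{-1},\qquad \tilde U'_b=T_1U'_bT_0^{-1}$$

are holomorphic on this closed disc. By (9) and $|\lambda-f_i|\le3$, their norms are at most $6$ on the circle, hence also in the disc. By Cauchy's estimate, their derivatives have norm at most $6$ for $|\lambda|\le1$. Formula (8) remains true with $\tilde U_a,\tilde U'_b$.

*Step 4: the matrix of rank one.* By Step 1, we can write

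$$\tilde U_a(f_0)=p\,v_a^T,\qquad \tilde U'_b(f_1)=p'\,(v'_b)^T,$$

where $p=T_0(f_0)e_1$ and $p'=T_1(f_1)e_1$ do not depend on $a$ or $b$. Hence the matrix with entries

$$R_{ab}=-\operatorname{tr}\big(\tilde U_a(f_0)\tilde U'_b(f_1)\big)=-(v_a^Tp')\big((v'_b)^Tp\big)$$

has rank at most one. Since $\tilde U_a(f_0)$ has rank at most one, (8) gives

$$|\delta_{ab}(f_0)-R_{ab}|\le\|\tilde U_a(f_0)\|\,\|\tilde U'_b(f_0)-\tilde U'_b(f_1)\|\le36\,|f_0-f_1| .$$

Finally, for $N=1$ we have $\det(\lambda I-\mathcal F)=\lambda^2-\lambda\operatorname{tr}\mathcal F+\det\mathcal F$, and $|\operatorname{tr}\mathcal F|\le2$ on the unit polydisc. Cauchy's estimate yields $|\delta_{ab}(f_0)-\delta_{ab}|\le2|f_0|$, and the lemma follows. □

A word in $P_1,P_2,P_3$ is *reduced* if adjacent letters are different. Let $\mathcal G_L$ be the finite-dimensional space of formal complex linear combinations of reduced words of length at most $L$. Given nonzero weights with $\omega_1+\omega_2+\omega_3=1$, define

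$$\hat A(P)=I+t(\omega_1P_1+\omega_2P_2+\omega_3P_3),\qquad F_g(P)=g(P)\hat A(P),\quad g\in\mathcal G_L .$$

Let $\mu(g)$ be the supremum of $\rho(F_g(\Pi))$ over all orthogonal triples. It is finite, because orthogonal projections are contractions.

**Lemma 2.3.** *If $g\ne0$, then $\mu(g)>0$.*

*Proof.* Suppose that $\mu(g)=0$. Every idempotent matrix is similar to an orthogonal projection. Hence, by Lemma 2.1, $F_g(P)$ is nilpotent for all triples of idempotents.

Let $P_{j_0}\cdots P_{j_{k-1}}$ be a longest word of $g$, with coefficient $c\ne0$. If $k=0$, then $F_g(0,0,0)=c$, a contradiction. If $k\ge1$, choose $j_k\notin\{j_0,j_{k-1}\}$, which is possible because there are three letters. With indices modulo $k+1$, put

$$P_j=\sum_{a:\,j_a=j}e_a(e_a+ze_{a+1})^T .$$

These matrices are idempotent, since $j_{a+1}\ne j_a$ for every $a$. As $z\to\infty$, the matrix $z^{-k-1}F_g(P)$ tends to a diagonal matrix whose entry in position $(0,0)$ is $tc\,\omega_{j_k}\ne0$. A limit of nilpotent matrices is nilpotent, so this is again a contradiction. □

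**Theorem 2.1.** *Let $s\ge3$. There is a constant $c_s>0$, depending only on $s$, such that the following statements hold for all $\tau\ge2$ and $L\ge0$.*

*(a) Prescribe for each $j\ge2$ whether $A_j$ is to be SPD or skew-symmetric, and let $A_1$ be SPD. There are real matrices $A_1,\dots,A_s$ of these types, of an order that may depend on $\tau$ and $L$, with all singular values in $\{1,\tau\}$, such that every split preconditioner $G$ of depth $L$ satisfies*

$$\kappa(GA)\ge c_s\frac{\tau}{(L+1)^2},\qquad \rho(I-GA)\ge1-\frac{2(L+1)^2}{c_s\tau}. \tag{10}$$

*(b) For all SPD terms with spectra in $[1,\tau]$, there is a polynomial $G$ in $A$ of degree $L$ with*

$$\kappa(GA)\le1+\frac{\tau}{(L+1)^2}.$$

*Proof.* We begin with (a). Let $\gamma_j=1$ for a symmetric term and $\gamma_j=i$ for a skew-symmetric one. By Remark 2.1, it suffices to find an example of the form

$$A_j=\gamma_j\big(I+t\,\Pi_{\min(j,3)}\big),$$

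where $\Pi$ is an orthogonal triple. Put $\Gamma=\sum_j\gamma_j$ and

$$\omega_1=\gamma_1/\Gamma,\qquad\omega_2=\gamma_2/\Gamma,\qquad\omega_3=(\gamma_3+\dots+\gamma_s)/\Gamma .$$

Then $A=\Gamma\hat A(\Pi)$, and every preconditioned matrix of depth $L$ equals $F_g(\Pi)$ for some $g\in\mathcal G_L$.

The weights and their pairwise sums are nonzero. Hence the matrix

$$\Omega=\begin{pmatrix}\omega_1(\omega_2+\omega_3)&-\omega_1\omega_2\\-\omega_1\omega_2&\omega_2(\omega_1+\omega_3)\end{pmatrix}$$

has nonzero entries, and

$$\det\Omega=\omega_1\omega_2\omega_3\ne0. \tag{11}$$

Choose $\sigma>0$ not exceeding the smallest singular value of $\Omega$ or the modulus of any of its entries. There are finitely many prescriptions of types, so $\sigma$ can be taken to depend only on $s$.

*Step 1: a path polynomial.* Fix $g\ne0$ and write $\mu=\mu(g)>0$. Let $r=1/(6\ell)$ and $\xi_3=\eta_3=0$. On $\mathbb V_0\oplus\mathbb V_1$ define

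$$W_j=\begin{pmatrix}I&r\xi_j\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-r\eta_j&I\end{pmatrix},$$

$$P_j=W_j\begin{pmatrix}0&0\\0&I\end{pmatrix}W_j^{-1}=\begin{pmatrix}r\xi_j\\I\end{pmatrix}\begin{pmatrix}r\eta_j&I-r^2\eta_j\xi_j\end{pmatrix}.$$

If the $\xi_j,\eta_j$ are contractions, then

$$\big(\|W_j\|\|W_j^{-1}\|\big)^\ell\le(1+r)^{4\ell}\le e^{2/3}<2 .$$

By Lemma 2.1, the path polynomial $\mathcal F=F_g(P)/(2\mu)$ satisfies the hypothesis of Lemma 2.2. Its constant coefficients are

$$f_0=\frac{F_g(0,0,0)}{2\mu},\qquad f_1=\frac{F_g(1,1,1)}{2\mu}.$$

*Step 2: zeros inherited from $\hat A$.* Take $N=1$ and fix $a,b\in\{1,2\}$. Set $\xi_a=z$ and $\eta_b=1$, and let the other variables vanish. The polynomial $h(z)=\det\mathcal F$ has the form

$$h(z)=f_0f_1+\delta_{ab}z+\sum_{k\ge2}h_kz^k .$$

Since $|h|\le1$ on the unit disc, we have $|h_k|\le1$.

The matrix $\Sigma=\sum_j\omega_jP_j$ has trace one. Only one $\eta_j$ is nonzero, so the Cauchy–Binet formula gives

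$$\det\Sigma=r^2\sum_{j<k}\omega_j\omega_k(\xi_j-\xi_k)(\eta_j-\eta_k)=r^2\Omega_{ab}z .$$

Thus $\det\hat A=1+t+t^2\det\Sigma=\tau+t^2r^2\Omega_{ab}z$. This polynomial divides $h$. Therefore $h$ vanishes at

$$z_{ab}=-\frac{\varepsilon}{\Omega_{ab}},\qquad\text{where}\quad\varepsilon=\frac{\tau}{t^2r^2}\le\frac{144\,\ell^2}{\tau}.$$

If $\varepsilon\le\sigma/2$, then $|z_{ab}|\le1/2$, and so $|f_0f_1+\delta_{ab}z_{ab}|\le2|z_{ab}|^2$. Dividing by $|z_{ab}|$, we obtain

$$\Big|\delta_{ab}-\frac{f_0f_1}{\varepsilon}\,\Omega_{ab}\Big|\le\frac{2\varepsilon}{\sigma}. \tag{12}$$

*Step 3: comparison of ranks.* We claim that

$$\min(|f_0|,|f_1|)\le160\,\varepsilon/\sigma. \tag{13}$$

If $\varepsilon>\sigma/2$, this follows from $|f_i|\le1$. Otherwise, let $R$ be the matrix from Lemma 2.2. As $R$ is singular, (12) and that lemma give

$$\frac{\sigma|f_0f_1|}{\varepsilon}\le\Big\|\frac{f_0f_1}{\varepsilon}\Omega-R\Big\|\le76\,(|f_0|+|f_1|)+\frac{4\varepsilon}{\sigma}.$$

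Let $f=\max(|f_0|,|f_1|)$. If (13) failed, the left side would exceed $160f$, while the right side would be less than $153f$. This proves (13).

Put $c_s=\sigma/50000$. Since $2\cdot160\cdot144<50000$ and $\mu>0$, inequality (13) implies

$$\mu(g)>c_s\frac{\tau}{\ell^2}\,\min\big(|F_g(0,0,0)|,\,|F_g(1,1,1)|\big). \tag{14}$$

*Step 4: one example for all preconditioners.* For each $g$ on the unit sphere of $\mathcal G_L$, choose an orthogonal triple $\Pi^g$ such that $\rho(F_g(\Pi^g))$ exceeds the right side of (14). With $\Pi^g$ held fixed, this strict inequality persists in a neighborhood of $g$. By compactness, finitely many of these triples serve the whole sphere. By homogeneity, they serve every $g\neq0$.

Let $\Pi$ be the direct sum of these triples and of the scalar triples $(0,0,0)$ and $(1,1,1)$. The numbers $F_g(0,0,0)$ and $F_g(1,1,1)$ are eigenvalues of $F_g(\Pi)$. Hence $\kappa(F_g(\Pi))\ge c_s\tau/\ell^2$ for all $g\ne0$. For $g=0$ we have $\kappa=\infty$. This proves the first inequality in (10), and the second follows from (6).

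Part (b) is the classical Chebyshev construction [13]. The spectrum of $A$ lies in $[s,s\tau]$. Put

$$\vartheta=\log\frac{\sqrt\tau+1}{\sqrt\tau-1}\ge\frac2{\sqrt\tau}.$$

The Chebyshev residual polynomial of degree $\ell$ for this interval gives $\rho(I-GA)\le1/\cosh(\ell\vartheta)$. By (6),

$$\kappa(GA)\le\coth^2(\ell\vartheta/2)=1+\frac1{\sinh^2(\ell\vartheta/2)}\le1+\frac{\tau}{\ell^2}.\qquad\square$$

**Remark 2.2.** *Formula (11) explains the difference between two and three terms. With two terms $\omega_3=0$, so $\Omega$ has rank one and is compatible with Lemma 2.2. The Peaceman–Rachford preconditioner shows that the theorem is then false. We have not tried to optimize $c_s$.*

**Remark 2.3.** *Shifts or scalings by the diagonals of $A$ or of the $A_j$ do not help. Enlarge the example by blocks $\mathfrak r(\gamma_j)$ until its order $n$ is a power of two. Let the terms act on $\mathbb R^{n\times n}$ by left multiplication, which only repeats eigenvalues. This space has an orthonormal basis $O_k/\sqrt n$ in which every $O_k$ is an orthogonal matrix: use Kronecker products of*

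$$\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}0&1\\ \pm1&0\end{pmatrix}.$$

*In this basis, left multiplication by any $X$ has the constant diagonal $\operatorname{tr}(O_k^TXO_k)/n=\operatorname{tr}X/n$. All the diagonals in question are therefore multiples of $I$.*

We now return to (1), with $A$ split as in (3). Consider factors of the forms

$$\begin{pmatrix}\varphi(A_j)&0\\0&\psi(C)\end{pmatrix},\qquad
\begin{pmatrix}\varphi_1(B^TB)&B^T\varphi_2(BB^T)\\B\varphi_3(B^TB)&\varphi_4(BB^T)\end{pmatrix}, \tag{15}$$

with arbitrary scalar functions. We call $G$ *fully split of depth $L$* if it is a linear combination of $I$ and of products of at most $L$ such factors. One may also admit coupled solves of shift-splitting type that contain a single term of $A$, namely the factors

$$\begin{pmatrix}\varphi(A_j)&B^T\\-B&\psi(C)\end{pmatrix}^{\pm1}. \tag{16}$$

**Corollary 2.1.** *Let $s\ge3$, $\tau\ge2$ and $L\ge0$, and prescribe types as in Theorem 2.1. There is a problem (1), with all singular values of $A_1,\dots,A_s,B,C$ in $\{1,\tau\}$, such that*

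$$\kappa(G\mathcal A)\ge c_s\frac{\tau}{(L+1)^2}$$

*for every linear combination $G$ of $I$ and of products of at most $L$ factors (15) and (16). Without preconditioning, the same problem has $\kappa(\mathcal A)\le(s+1)\tau$.*

*Proof.* Let $A'_j$ be the matrices of Theorem 2.1(a). Take $A_j=\mathfrak r(\gamma_j)\oplus A'_j$, $B=(I_2\ \ 0)$ and $C=I_2$. The subspace $\ker B\times\{0\}$ reduces $\mathcal A$ and all the factors. On it, $\mathcal A$ acts as $\sum_jA'_j$, and each factor acts as a function of a single $A'_j$. The lower bound now follows from the theorem.

The upper bound holds because $\|\mathcal A\|\le(s+1)\tau$ and the symmetric part of $\mathcal A$ is at least $I$. □

The constraint plays no part in this example. When $A$ has only two terms, for instance its symmetric and skew-symmetric parts, the coupling itself produces an obstruction.

**Proposition 2.1.** *There is an absolute constant $c>0$ with the following property. Let $\tau\ge2$ and $L\ge0$, and prescribe whether $A_2$ is to be SPD or skew-symmetric. There is a problem (1) with $A=A_1+A_2$ and $A_1$ SPD, in which all singular values of $A_1,A_2,B,C$ lie in $\{1,\tau\}$, such that every fully split $G$ of depth $L$ satisfies*

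$$\kappa(G\mathcal A)\ge c\Big(\frac{\tau}{(L+1)^2}\Big)^{3/5}.$$

*Proof.* For an angle $\theta$, define the column vectors

$$v_1=(1,0,0),\quad v_2=(\cos\theta,\sin\theta,0),\quad v_3=(\cos\theta,0,\sin\theta),\quad v_3'=(-\sin\theta,0,\cos\theta),$$

$$w_1=(1,0),\quad w_2=(\cos\theta,\sin\theta),\quad w_2'=(-\sin\theta,\cos\theta).$$

With $\gamma_2\in\{1,i\}$ according to the prescribed type, set

$$A_1=I+tv_1v_1^T,\qquad A_2=\gamma_2(I+tv_2v_2^T),$$

$$B=\tau w_2v_3^T+w_2'(v_3')^T,\qquad C=I+tw_1w_1^T .$$

For real $\theta$ these matrices have the required singular values, and $B$ has full row rank. Denote the resulting $5\times5$ matrix (1) by $\mathcal A(\theta)$. Our example is the direct sum of these data over the nodes $\theta_k=2\pi k/(63\ell)$, $0\le k<63\ell$, made real by Remark 2.1.

We first locate six complex zeros of $\det\mathcal A(\theta)$. Write

$$\mathcal A(\theta)=\mathcal A_0(\theta)+t\,YKY^T,\qquad Y=(v_1\ v_2\ v_3)\oplus(w_1\ w_2).$$

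Here $\mathcal A_0$ does not depend on $t$. The matrix $K$ is nonsingular, with nonzero entries $K_{11}=K_{44}=K_{35}=1$, $K_{22}=\gamma_2$ and $K_{53}=-1$. Put

$$\Lambda=\operatorname{diag}(t^{-1/2},1,1,t^{-1/2},1),\qquad Z=\operatorname{diag}(1,\zeta,\zeta,1,\zeta).$$

As $t\to\infty$, locally uniformly in $\zeta\in\mathbb C$,

$$\Lambda\,\mathcal A(\zeta/\sqrt t)\,\Lambda\longrightarrow E+ZY_1KY_1^TZ,\qquad
Y_1=\begin{pmatrix}1&1&1\\0&1&0\\0&0&1\end{pmatrix}\oplus\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

The matrix $E$ is constant, and its first and fourth rows and columns vanish. The determinant of the limit is thus $\zeta^6\det(\zeta^{-2}E+Y_1KY_1^T)$, a polynomial of degree exactly six. By Hurwitz's theorem, there are absolute constants $t_0,c_1$ such that, for $t\ge t_0$, the function $\det\mathcal A(\theta)$ has at least six zeros, counted with multiplicity, in $|\theta|<c_1/\sqrt t$.

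We may assume that $t\ge t_0$ and $c_1/\sqrt t\le1/\ell$. Otherwise $\tau/\ell^2$ is bounded by an absolute constant, and the claim follows from $\kappa\ge1$.

Let $G$ be fully split of depth $L$, with $G\mathcal A$ nonsingular. The spectra of $A_1$, $A_2$, $C$, $B^TB$ and $BB^T$ do not depend on $\theta$. Hence each factor (15) acts on the $k$th summand as the value at $\theta_k$ of one matrix trigonometric polynomial of degree at most two. Consequently $G$ acts there as $G(\theta_k)$, where $G(\theta)$ has degree at most $2L$.

The function $h(\theta)=\det\big(G(\theta)\mathcal A(\theta)\big)$ is a trigonometric polynomial of degree at most $10\ell$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalue moduli of $G\mathcal A$. At every node,

$$\lambda_-^5\le|h(\theta_k)|\le\lambda_+^5 .$$

Every real angle is within $\pi/(63\ell)<1/(20\ell)$ of a node, modulo $2\pi$. The derivative bound in (F1) therefore gives $|h|\le2\lambda_+^5$ on $\mathbb R$. The growth bound in (F1) then gives $|h|\le2e^{10}\lambda_+^5$ for $|\theta|\le1/\ell$. Jensen's formula, applied to the six zeros, yields

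$$\lambda_-^5\le|h(0)|\le2e^{10}\lambda_+^5\Big(\frac{c_1\ell}{\sqrt t}\Big)^6 .$$

Taking fifth roots and using $t\ge\tau/2$ completes the proof. □

**Remark 2.4.** *For the problems of Proposition 2.1, the symmetric part of $\mathcal A$ has its spectrum in $[1,2\tau]$. By [1] and (6), the HSS preconditioner with shift $\sqrt{2\tau}$ gives $\kappa\le\sqrt{2\tau}$. It uses one joint solve, which combines $A_2$ with $A_1$ if $A_2$ is symmetric, and $A_2$ with $B$ if $A_2$ is skew-symmetric. The proposition shows that no bounded number of separate solves can replace this joint solve and still guarantee the order $\sqrt\tau$. We do not claim that the exponent $3/5$ is optimal.*

## 3. An illustrative example

The example of Theorem 2.1 must defeat all preconditioners at once, and its construction uses compactness. For the family (4), matrices of order three suffice and the computation can be done by hand.

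**Example 3.1.** *Let $A_j=(1)\oplus(I_2+t\Pi_j)$, where*

$$\Pi_1=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\Pi_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\Pi_3=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

*If $\tau\ge33$, then $\kappa(\mathcal P_D^{-1}A)\ge\tau/120$ for every $\alpha>0$.*

To see this, put $d=(\alpha+1)/(\alpha+\tau)\in(0,1)$. Then $(\alpha+1)^3\mathcal P_D^{-1}A=(3)\oplus F$, where

$$F=\big(I-(1-d)\Pi_3\big)\big(I-(1-d)\Pi_2\big)\big(I-(1-d)\Pi_1\big)\begin{pmatrix}\tau+2&0\\0&2\tau+1\end{pmatrix}.$$

Multiplying out gives

$$\det F=d^3(\tau+2)(2\tau+1),$$

$$4\operatorname{tr}F=\tau(-1+7d+5d^2+d^3)+1+5d+7d^2-d^3 .$$

If $d\ge0.1$, then $\rho(F)\ge\sqrt{\det F}>\tau/40$. If $d\le0.1$, then $4\operatorname{tr}F\le-0.249\,\tau+1.57\le-0.2\,\tau$, so again $\rho(F)\ge\tau/40$. Since $3$ is an eigenvalue of $(3)\oplus F$, the claim follows.

For comparison, let the three terms be commuting SPD matrices with spectra in $[1,\tau]$, and take $\alpha=\tau^{2/3}$. The eigenvalues of $\alpha^2\mathcal P_D^{-1}A$ then have the form

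$$\frac{x_1+x_2+x_3}{(1+x_1)(1+x_2)(1+x_3)},\qquad\tau^{-2/3}\le x_j\le\tau^{1/3}.$$

They are at most one. If $\bar x$ is the mean of the $x_j$, they are at least $3\bar x/(1+\bar x)^3\ge\frac38\tau^{-2/3}$. Hence $\kappa\le\frac83\tau^{2/3}$. The loss of order in Example 3.1 is therefore due to noncommutativity.

## 4. Conclusions

For a sum of three or more SPD terms with spectra in $[1,\tau]$, preconditioners of depth $L$ built from arbitrary functions of the separate terms have an optimal worst-case eigenvalue ratio of order $1+\tau/(L+1)^2$. No choice of parameters changes this order, and polynomial preconditioning attains it. Within this class, the square-root gain of the Peaceman–Rachford method at bounded depth is special to two terms.

For generalized saddle point problems, the same lower bound holds when the (1,1)-block is split into three or more terms. When it is split into two, fully split preconditioners of bounded depth have a worst-case ratio of order at least $\tau^{3/5}$, whereas one joint solve gives $\tau^{1/2}$. The exact exponent in this case remains open. Our examples are algebraic, and it also remains open whether the same bounds hold within particular families of discretized flow problems.
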